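# Uncomputable Transients in Continuous-Time Hopfield Systems with Rounded Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Šíma and Orponen showed that symmetric continuous-time Hopfield systems with the saturated-linear activation can have transients exponential in their dimension. We prove that no computable bound on the transient exists once the two corners of this activation are rounded in a particular way. The rounded activations $\sigma_\varepsilon$, for rational $0<\varepsilon\le 1/2$, are smooth and lie within $\varepsilon$ of the saturated-linear map, and $\sigma_{1/2}$ is the classical Fabius function. For each of them, symmetric systems of one fixed dimension, with rational weights and zero initial state, simulate arbitrary Turing machines. If the machine halts after $N$ steps, the trajectory converges after at least $N$ oscillations of fixed amplitude. Otherwise it oscillates forever. Convergence is therefore undecidable for these systems, although all of them have Hopfield's Liapunov function.

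## 1 Introduction

A Liapunov function restricts what a dynamical system can do in the limit, but says little about how much the system can compute on the way. The continuous-time Hopfield model [7,11] is a standard setting for this question. Symmetry of its couplings provides a bounded energy that decreases along every nonconstant trajectory. For real-analytic sigmoids, and for the saturated-linear activation, every trajectory is known to converge to a single equilibrium [9,10].

Šíma and Orponen [17] showed that convergence can be slow. Their saturated-linear system of $6n+1$ units runs a binary counter and oscillates about $2^n$ times before settling. For weights encoded in $M$ bits, they obtain convergence times $2^{\Omega(g(M))}$ for a range of functions $g(M)=o(M)$, and they ask whether a matching upper bound holds. With the counter as a clock, families of symmetric nets of growing size can simulate space-bounded Turing machines [18].

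Unbounded computations in fixed dimension have been obtained in neighbouring models. Symmetric analog nets in discrete time are universal when given an external oscillator [19]. Flows with rectifier nonlinearities can simulate Turing machines when no symmetry is imposed [2]. Smooth gradient flows need not converge [15], and Cardona, Miranda and Peralta-Salas [6] constructed a Turing complete gradient flow in the plane. Their potential is assembled along infinitely many curves, one for each computation. A Hopfield energy leaves much less freedom: once the activation is fixed, only the coefficients of a quadratic polynomial can be chosen.

We show that this freedom suffices if the corners of the saturated-linear map are rounded, however slightly, by the Fabius distribution. The Fabius function itself is one such activation. A constant number of symmetrically coupled units then runs a universal machine without any external signal, and the trajectory converges exactly when the machine halts. Thus the number of oscillations is no longer limited by the dimension, and the convergence time of the convergent instances has no computable bound in terms of $M$. To our knowledge, this is the first simulation of unbounded computation by a finite, autonomous, symmetric Hopfield system in continuous time.

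The theorem concerns the rounded activations only. By [10], its nonconvergent case is impossible for the exact saturated-linear map, and we claim no new bound for that map.

Section 2 fixes the definitions. Section 3 states the theorem and describes the system, and Section 4 verifies its behaviour. Section 5 illustrates the basic component and discusses the speed of the simulation. Section 6 lists open problems.

## 2 Preliminaries

As in [17], a *Hopfield system* of dimension $m$ is given by

$$\dot y_p=-y_p+\sigma(\xi_p),\qquad \xi_p=v(0,p)+\sum_{q=1}^m v(q,p)y_q,\qquad p=1,\dots,m, \tag{1}$$

with states $y\in[0,1]^m$, biases $v(0,p)$, and weights $v(p,q)=v(q,p)$. Feedback weights $v(p,p)$ are allowed. The energy is

$$E(y)=-\frac12\sum_{p,q=1}^m v(q,p)y_qy_p-\sum_{p=1}^m v(0,p)y_p+\sum_{p=1}^m\int_0^{y_p}\sigma^{-1}(x)\,dx. \tag{2}$$

Conversely, adding any quadratic polynomial to the last sum in (2) gives, up to a constant, the energy of a Hopfield system. We shall specify our weights in this way.

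Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$, and put $\Xi=\sum_{k\ge1}2^{-k}U_k$. The *Fabius function* $F$ is the distribution function of $\Xi$ [8]. It is $C^\infty$, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and increases strictly in between. It satisfies

$$F(1-x)=1-F(x),\qquad F'(x)=2F(2x)-2F(2x-1). \tag{3}$$

It is computable and takes rational values at dyadic points [1].

For $0<\varepsilon\le1/2$, let $\sigma_\varepsilon$ be the distribution function of $(1-\varepsilon)U_0+\varepsilon\Xi$. Then

$$(1-\varepsilon)\,\sigma_\varepsilon'(\xi)=F\Big(\frac{\xi}{\varepsilon}\Big)-F\Big(\frac{\xi-1+\varepsilon}{\varepsilon}\Big). \tag{4}$$

This function is smooth, saturates outside $[0,1]$, and is affine on $[\varepsilon,1-\varepsilon]$. Its derivative lies in $(0,2]$ on $(0,1)$. It differs by at most $\varepsilon$ from the saturated-linear map, which is the distribution function of $U_0$. Moreover $\sigma_{1/2}=F$.

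A unit $p$ makes $N$ *oscillations of amplitude* $A$ if there are times $t_0<\dots<t_{2N}$ for which the differences $y_p(t_{i+1})-y_p(t_i)$ alternate in sign and have modulus at least $A$. The *convergence time* of a convergent trajectory is the infimum of the times after which every coordinate stays at distance less than $1/8$ from its limit. Since $|\dot y_p|\le1$, the occurrence of $N$ oscillations of amplitude $1/4$ forces a convergence time of at least $N/4$.

A *counter machine* has finitely many states and finitely many nonnegative integer counters. The *type* of a configuration consists of its state and the set of counters that are zero. The type determines the next state and an increment in $\{-1,0,1\}$ for each counter. We fix a universal counter machine [13]. Started with the number $e$ of a Turing machine in its first counter, it reaches a state $q_f$ if and only if that Turing machine halts on empty input, and it takes at least as many steps to do so. We let $q_f$ loop forever, so that every run is infinite.

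We make this machine reversible by recording its history, following Bennett [3] and Morita [14]. Number the types $0,\dots,\bar r$, and let $q(r)$ be the next state for type $r$. Add two counters $H,H'$, initially zero, and states $[r]$ and $(q,j)$, with the following rules.

- In an original state, with type $r$, perform the original increments and go to $[r]$.
- In $[r]$, move one unit from $H$ to $H'$ if $H>0$. Otherwise go to $(q(r),r)$.
- In $(q,j)$ with $j>0$, increment $H$ and go to $(q,j-1)$.
- In $(q,0)$, move one unit from $H'$ to $H$ and go to $(q,\bar r)$ if $H'>0$. Otherwise go to $q$.

The type in the new machine also determines the preceding step. State $[r]$ was entered from an original state exactly when $H'=0$. State $(q,j)$ was entered from $[j]$ if $H=0$, and from $(q,j+1\bmod(\bar r+1))$ otherwise. State $q$ was entered from $(q,0)$.

Number the states $0,\dots,D$ and regard configurations as vectors of nonnegative integers. Every run $Z_0,Z_1,\dots$ then satisfies

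$$Z_{k\pm1}=Z_k+\Delta^\pm(\text{type of }Z_k) \tag{5}$$

for fixed tables $\Delta^\pm$ whose entries have modulus at most $D$. The same rule defines $Z_{-1}$. Each original step takes at least three steps of the new machine.

## 3 A Simulated Counter Machine

**Theorem 1.** *There is an absolute constant $m$ with the following property. Let $0<\varepsilon\le1/2$ be rational, let $\sigma=\sigma_\varepsilon$, and put $A=\max\{1/4,\,1-2\varepsilon\}$. There is an algorithm that maps each Turing machine $\mathcal M$ to a symmetric Hopfield system of dimension $m$, with rational weights and biases, whose trajectory from the zero state behaves as follows.*

1. *If $\mathcal M$ halts on empty input after $N$ steps, the trajectory converges, and a designated unit makes at least $N$ oscillations of amplitude $A$.*
2. *If $\mathcal M$ does not halt, that unit makes infinitely many oscillations of amplitude $A$.*

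*Hence, for this activation and dimension, convergence from the zero state is undecidable. No computable function of the description length bounds the convergence time of the convergent instances.*

*Moreover, a single system of dimension $m-1$, independent of $\mathcal M$, has properties 1 and 2 for all initial states in a nonempty open set depending on $\mathcal M$.*

**PROOF.** We describe the system here and verify it in Section 4. Its energy has a narrow valley for each input of the counter machine. The floor of the valley is parametrized by a variable $u$, and it passes through the configurations of the run as $u$ decreases to zero. A subnetwork called the *motor* gives the floor a slight downward slope. The remaining subnetwork, the *load*, determines where the valley goes and closes it off when the machine halts.

**Ensembles.** A real variable $s\in[-1,1]$ is represented by an *ensemble* of 16 units. Put $f(s)=F(s/32)$. Lemma 2 provides rationals $a_i,b_i$ such that the vector $Y(s)$ with entries $Y_i(s)=\sigma(a_is+b_i)$ lies in $(0,1)^{16}$ and satisfies

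$$\sum_i a_iY_i(s)=\alpha s+\alpha_0 \tag{6}$$

with rational $\alpha>0$ and $\alpha_0$. In addition, $s^2$ and $f(s)$ are rational affine functions of $Y(s)$, and $Y_1(1)-Y_1(-1)>A$.

Define

$$\ell(y)=\frac{a\cdot y-\alpha_0}{\alpha},\qquad B(y)=\sum_i\Big(\int_0^{y_i}\sigma^{-1}(x)\,dx-b_iy_i\Big)-\frac\alpha2\,\ell(y)^2+\text{const}.$$

Then $\ell(Y(s))=s$, and $\partial_iB=\sigma^{-1}(y_i)-b_i-a_i\ell(y)$ vanishes at every $Y(s)$. We choose the constant so that $B(Y(s))=0$. An isolated ensemble thus has a curve of equilibria, as in Seung's line-attractor model of analog memory [16].

**Circuits.** An equation $R(s_0,\dots,s_d)=0$ is *basic* if $R$ is a rational linear combination of $1$ and the functions $s_i$, $s_i^2$, $f(s_i)$. Give each variable $s_i$ its own ensemble, with state $y^{(i)}$. There is then a rational affine function $\hat R$ of the network state with

$$\hat R\big(Y(s_0),\dots,Y(s_d)\big)=R(s_0,\dots,s_d).$$

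A linear occurrence of $s_i$ is always represented by $\ell(y^{(i)})$. We enforce the equation by adding $\hat R^2/2$ to the energy, as in the penalty method of Hopfield and Tank [12].

A *circuit* is a finite sequence of gates, each forming a rational affine combination, a product, a quotient, or a value of $f$. Introducing a variable for each gate turns a circuit into basic equations. For products we add a variable $x''=(x+x')/2$ and use

$$xx'=2(x'')^2-\tfrac12x^2-\tfrac12(x')^2.$$

A quotient is defined by the corresponding product equation. All gate values below are bounded independently of the machine's input, so fixed rational scalings put them in $[-1,1]$. Arguments of $f$ and the variables named below already lie in this interval and are stored unscaled.

For rational $a<b$, a bounded quantity $x$, and a small enough rational $\delta>0$, the circuit

$$\operatorname{step}_{a,b}(x)=\frac{f(\delta(x-a))}{f(\delta(x-a))+f(\delta(b-x))}$$

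takes values in $[0,1]$. It equals $0$ for $x\le a$ and $1$ for $x\ge b$, and its denominator is bounded away from zero.

**The clock.** Both the clock and the memory come from the quotient

$$S(s)=\frac{f(3s)\,f(s/3)}{f(s)^2},\qquad 0<s\le 1/3. \tag{7}$$

Lemma 3 shows that $S$ is bounded and that it keeps fluctuating as $s\to0$, nearly repeating itself whenever $s$ is halved. From this, Lemma 4 obtains a *phase* $\vartheta(u)$ that increases to infinity as $u$ decreases to zero. It also gives circuits in $u$, with values in $[0,1]$, that meet the following specifications for all small $u$. Here $j\in\{0,1\}$ and the phase is read modulo 2.

| signal | equals 0 for $\vartheta$ in | equals 1 for $\vartheta$ in |
|---|---|---|
| $\chi_j$ | $[j,\ j+1]$ | $[j-\frac23,\ j-\frac13]$ |
| $\kappa_j$ | $[j-1,\ j-\frac23]$ | $[j-\frac13,\ j]$ |
| $\beta_j$ | $[j-1,\ j]$ | $\{j+\frac12\}$ |
| $o$ | $\{0\}$ | $\{1\}$ |

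The designated unit of the theorem is the first unit of the ensemble storing $2o-1$.

**The registers.** Lemma 4 also provides a rational $S_0$ and disjoint closed intervals $I_0,I_1,\dots\subset(0,1/3]$ descending to zero. On each $I_n$ we have $S'\ge1$, and $S=S_0$ has a root $x_n\in I_n$. These roots satisfy

$$2^{-\Delta}x_n\in I_{n+\Delta}\qquad\text{for all integers }\Delta\text{ with }|\Delta|\le D,\ n+\Delta\ge0. \tag{8}$$

A vector $X$ of variables *holds* a configuration if it is obtained by replacing each entry $n$ with $x_n$. Step circuits with thresholds between consecutive roots determine exactly the type of the configuration held. There are therefore circuits $\Phi^\pm$ which, whenever $X$ holds a configuration, multiply each coordinate of $X$ by $2^{-\Delta}$, where $\Delta$ is the corresponding entry of $\Delta^\pm$.

We use two registers $X^0,X^1$ that take turns, in the manner of Branicky [4]. Register $j$ has the target

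$$T^j=(1-\kappa_j)\,\Phi^-(X^{1-j})+\kappa_j\,\Phi^+(X^{1-j})$$

and obeys, coordinate by coordinate, the equation

$$(1-\chi_j)\big(S(X^j)-S_0\big)+\chi_j\,(X^j-T^j)=0. \tag{9}$$

When $\chi_j=0$, the register is locked at roots of $S=S_0$. When $\chi_j=1$, it follows its target. While one register holds $Z_k$, the other is thus released from $Z_{k-1}$, carried towards $Z_{k+1}$, and locked there. Locking removes the error in (8), so errors do not accumulate.

Let $\iota(X)$ be a circuit that equals $1$ on held configurations with state $q_f$, and $0$ on all other held configurations. The *brake* is

$$h=\beta_0\,\iota(X^0)+\beta_1\,\iota(X^1).$$

The load consists of the registers, the equations (9), and all the circuits above. It receives $u$ through a single equation $\tilde u-u=0$ and uses the copy $\tilde u$ everywhere else.

**The motor.** Let $K$ be the integer of Lemma 5, which depends only on the load. Put

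$$\mu(u)=f(u)^{2K+1},\qquad \zeta(u)=\mu(u)^4.$$

The motor consists of the variable $u$ and a circuit without quotients that computes $\zeta(u)$.

Altogether we have variables $s_0=u,s_1,\dots,s_d$ and basic equations $R_1=\dots=R_d=0$. Write $u(y)$, $\hat\zeta(y)$ and $\hat h(y)$ for $\ell$ applied to the ensembles of $u$, $\zeta$ and $h$. The Hopfield system $\mathcal C$ is defined by the energy

$$E=E_0+\tfrac12\hat\zeta^2+\tfrac12\hat h^2,\qquad E_0=\sum_{i=0}^d B(y^{(i)})+\frac12\sum_{j=1}^d\hat R_j^2. \tag{10}$$

Up to a constant, this has the form (2) with rational symmetric weights. The system does not depend on $\mathcal M$. Its dimension $16(d+1)$ does not depend on $\varepsilon$, because the equations do not. One further unit, added at the end of Section 4, will supply the input.

## 4 Formal Verification

Lemmas 2–4 establish the properties of ensembles and of $S$ used above. Lemma 5 constructs the floor of the valley. Lemma 6 shows that the valley has convex cross-sections and contains no equilibrium before the machine halts. Lemma 7 deduces the behaviour of trajectories. Throughout, $c$ and $C$ denote positive constants that depend neither on $u$ nor on the input $e$.

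**Lemma 2.** *For every rational $0<\varepsilon\le1/2$ there is an ensemble with the properties stated in Section 3.*

**PROOF.** By (3), $F'(\frac12+x)=2-2F(2x)-2F(-2x)$, and $F'(x)=2F(2x)$ for $x\le\frac12$. Three successive integrations give

$$F(\tfrac12+x)=2x+\tfrac12-F(x)+F(-x),\qquad |x|\le\tfrac12,$$

$$F(\tfrac14+x)=4x^2+x+F(\tfrac14)-F(x)-F(-x),\qquad |x|\le\tfrac14, \tag{11}$$

$$F(\tfrac18+x)=\tfrac{32}3x^3+2x^2+2F(\tfrac14)x+F(\tfrac18)-F(x)+F(-x),\qquad |x|\le\tfrac18. \tag{12}$$

By (4), we have $\sigma(2\varepsilon x)=\frac{\varepsilon}{1-\varepsilon}F(x)$ for $0\le x\le\frac12$. Also by (4), the sum $\sigma(\xi)+\sigma(\xi+1-\varepsilon)$ is a rational affine function of $\xi\in[0,\varepsilon]$.

Call $(a,b+1-\varepsilon)$ the *partner* of $(a,b)$. Take the seven units $(a,b)=(\varepsilon/16,\ j\varepsilon/8)$, $j=1,\dots,7$, and their partners. Add two more units, numbered 1 and 2:

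- If $\varepsilon\le2/5$, take two copies of $(\frac12-\varepsilon,\frac12)$. They operate in the affine part of $\sigma$, and $Y_1(1)-Y_1(-1)=\frac{1-2\varepsilon}{1-\varepsilon}>A$.
- If $\varepsilon>2/5$, take $(3\varepsilon/8,\ \varepsilon/2)$ and its partner. By (11), $Y_1(1)-Y_1(-1)=\frac{3\varepsilon}{8(1-\varepsilon)}>A$.

All excitations lie in $(0,1)$ for $|s|\le1$. Each of the eight pairs contributes a rational affine function to the sum in (6), and $\alpha=\sum_i a_i^2\sigma'(a_is+b_i)>0$.

With $x=s/32$, the first seven units chosen provide the functions $F(j/16+x)$. By (11), $F(\frac18+x)+F(\frac38+x)$ is a rational polynomial of degree exactly two. By (12), $F(\frac1{16}+x)+F(\frac3{16}+x)$ is one of degree exactly three. Together with (6), this expresses every rational cubic in $s$ as a rational affine function of $Y(s)$. Adding (11) and (12) then does the same for $F(x)=f(s)$. □

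Periodic corrections of the kind in the next lemma go back to de Bruijn's work on Mahler's partition problem [5], as does the saddle-point method of proof. We need an estimate for the derivative as well, so we give the full argument.

**Lemma 3.** *As $s\to0^+$,*

$$\frac{sf'(s)}{f(s)}\sim\log_2\frac1s,\qquad \ln f(s)\sim-\frac{\ln^2s}{2\ln2}. \tag{13}$$

*There are a smooth nonconstant 1-periodic function $P$ and a computable decreasing $C^1$ function $\theta$, defined for small $s>0$, such that $s\theta'(s)\to-1/\ln2$ and*

$$S(s)=P(\theta(s))+o(1),\qquad \frac{S'(s)}{\theta'(s)}=P'(\theta(s))+o(1). \tag{14}$$

**PROOF.** *The periodic term.* The Laplace transform of $\Xi$ is

$$L(z)=\prod_{k\ge1}L_k(z),\qquad L_k(z)=\frac{1-e^{-z/2^k}}{z/2^k}.$$

Put $Q(z)=\prod_{k\ge0}(1-e^{-2^kz})$. Both $L$ and $Q$ are holomorphic and have no zeros for $\operatorname{Re}z>0$, and $(LQ)(2z)=(LQ)(z)/z$. Hence $\lambda(\tau)=\log L(e^\tau)$ satisfies

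$$\lambda(\tau)=-\frac{\tau^2}{2\ln2}+\frac\tau2+\Pi(\tau)-\log Q(e^\tau), \tag{15}$$

where $\Pi$ is holomorphic and $(\ln2)$-periodic on the strip $|\operatorname{Im}\tau|<\pi/2$. For $|\operatorname{Im}\tau|\le1$ and $\operatorname{Re}\tau\to\infty$, the last term and its derivatives tend to zero. In particular, $\lambda''$ and $\lambda'''$ stay bounded there. For real $\tau$ put $\Lambda=-\lambda'(\tau)$, so that $\Lambda\sim\tau/\ln2$.

The function $\Pi$ is not constant on the real axis. Otherwise it would be constant on the strip, and $(LQ)(\delta+2\pi i)$ would have a nonzero limit as $\delta\to0^+$. This is impossible, since $|L|\le1$ and $Q(\delta+2\pi i)=Q(\delta)\to0$.

*Inversion.* Let $\tau$ be real and large. Put $r=e^\tau$, $z=r(1+i\omega)$ and $x=\Lambda/r$. Laplace inversion gives

$$F'(x)=e^{\tau+\lambda(\tau)-\lambda'(\tau)}\rho(\tau),\qquad \rho=\frac1{2\pi}\int_{\mathbb R}\varphi\,d\omega,\qquad \varphi=e^{i\omega\Lambda}\frac{L(z)}{L(r)}. \tag{16}$$

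We claim that $\rho'/\rho\to0$.

For $|\omega|\le1$ we have $\varphi=e^\psi$, where

$$\psi=\lambda\big(\tau+\log(1+i\omega)\big)-\lambda(\tau)-i\omega\lambda'(\tau).$$

Taylor's formula gives $\psi=-\Lambda\big(\log(1+i\omega)-i\omega\big)+O(\omega^2)$ and $\partial_\tau\psi=O(\omega^2)$. Thus $|\varphi|\le Ce^{-\Lambda\omega^2/4}$, and the value of $\varphi$ at $\omega/\sqrt\Lambda$ tends to $e^{-\omega^2/2}$. By dominated convergence, this range contributes $(1+o(1))(2\pi\Lambda)^{-1/2}$ to $\rho$. It contributes $O(\Lambda^{-3/2})$ to $\rho'$.

For $|\omega|\ge1$ we use $|L_k(z)|\le L_k(r)$, $|L_k'(z)|\le|L_k'(r)|$, and

$$|L_k(z)|\le L_k(r)\coth(2^{-k-1}r)\,(1+\omega^2)^{-1/2}.$$

The product of these hyperbolic cotangents over $k\le n=\lfloor\log_2r\rfloor$ is bounded. Multiplying the estimates, and using the product rule for $L'$, we obtain

$$|L(z)|\le CL(r)(1+\omega^2)^{-n/2},\qquad |L'(z)|\le C|L'(r)|(1+\omega^2)^{-(n-1)/2}.$$

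Since $r|L'(r)|=\Lambda L(r)$, it follows that $|\varphi|+|\partial_\tau\varphi|\le C\Lambda(1+\omega^2)^{1-n/2}$. This justifies differentiation under the integral and shows that the range $|\omega|\ge1$ contributes exponentially little in $\tau$. The claim follows.

*Differences.* Put $t=\ln(1/x)=\tau-\ln\Lambda$. Then $dt/d\tau=1-\lambda''/\lambda'\to1$, so $\tau$ is an increasing function of $t$ for large $t$. It is computable, being the inverse of an explicit increasing function. For $g(t)=\ln F'(e^{-t})$, equations (15) and (16) give

$$g'(t)=\lambda'(\tau)+\frac{1+\rho'/\rho}{1-\lambda''/\lambda'}=-\frac{\tau}{\ln2}+\frac32+\Pi'(\tau)+o(1). \tag{17}$$

Since $f(s)=\frac12F'(s/64)$, taking $t=\ln(64/s)$ proves (13).

With $l=\ln3$ we have

$$\ln S(s)=g(t+l)+g(t-l)-2g(t)=\int_0^l\big(g'(t+t')-g'(t-t')\big)\,dt'.$$

Also $\tau(t+t')=\tau(t)+t'+o(1)$, uniformly for $|t'|\le l$. Define

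$$G(\tau)=-\frac{l^2}{\ln2}+\Pi(\tau+l)+\Pi(\tau-l)-2\Pi(\tau).$$

Then (17) yields both $\ln S=G(\tau)+o(1)$ and $d(\ln S)/dt=G'(\tau)+o(1)$.

For $k\ne0$, the $k$th Fourier coefficient of $G$ is that of $\Pi$ multiplied by $2\cos(2\pi k\log_23)-2$. This factor is nonzero because $\log_23$ is irrational. Hence $G$ is not constant. The functions $\theta=\tau/\ln2$ and $P(\theta)=\exp G(\theta\ln2)$ have the required properties. □

In particular, $S$ is bounded on $(0,1/3]$, and for each fixed $a>0$,

$$\theta(as)=\theta(s)+\log_2(1/a)+o(1). \tag{18}$$

Let $1/\nu$ be the least period of $P$, where $\nu$ is a positive integer. We define the phase by $\vartheta=2\nu\theta$.

**Lemma 4.**

1. *For any two disjoint closed subsets of $\mathbb R/2\mathbb Z$, there is a circuit in $u$ with values in $[0,1]$ which, for all small $u$, equals 0 when $\vartheta(u)$ lies in the first set and 1 when it lies in the second. Each of its denominators is bounded away from zero or has the form $f(au)^2$ with fixed $0<a\le1$.*
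2. *There are $S_0$, $I_n$ and $x_n$ as stated in Section 3, with $x_n$ computable from $n$.*

**PROOF.** 1. Consider the translates $P(\theta+\log_2(1/a))$ for rational $0<a\le1$. The shifts are dense modulo $1/\nu$, which is the least period, so these translates separate the points of $\mathbb R/\nu^{-1}\mathbb Z$.

Choose a continuous function of the phase that equals 0 on the first set and 1 on the second. By the Stone–Weierstrass theorem, it is within $1/4$ of a rational polynomial in finitely many translates. By (14) and (18), it is within $1/3$ of the same polynomial in the corresponding values $S(au)$, for small $u$. Apply $\operatorname{step}_{1/3,\,2/3}$ to the latter polynomial.

2. Choose rationals $\theta_1<\theta_2<\theta_1+1$ with $P'<0$ on $[\theta_1,\theta_2]$. Choose $\theta_*\in(\theta_1,\theta_2)$ such that $S_0=P(\theta_*)$ is rational. Shift all three numbers by one large integer and put

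$$I_n=\{s:\theta_1+n\le\theta(s)\le\theta_2+n\}.$$

By (14), $S'(s)\ge c/s\ge1$ on $I_n$, and $S=S_0$ has exactly one root $x_n$ there. The difference $\theta(x_n)-\theta_*-n$ is as small as we wish, uniformly in $n$, if the shift is large. Now (18) gives (8). Finally, $x_n$ is the root of a strictly increasing computable function on a computable interval. □

Fix an input $e$ and its run $Z_0,Z_1,\dots$. Let $k_0\ge e$ be even, and define $u_0$ by $\vartheta(u_0)=k_0$. From now on we assume that $k_0$ exceeds a sufficiently large constant independent of $e$. All statements made for small $u$ then hold on $(0,u_0]$.

If $Z_k$ is the first configuration with state $q_f$, define $u_1$ and $u_2$ by

$$\vartheta(u_1)=k_0+k,\qquad \vartheta(u_2)=k_0+k+\tfrac12.$$

By (18), $u_2\ge u_1/2$. If $q_f$ is never reached, put $u_1=0$.

**Lemma 5.** *There is a positive integer $K$, independent of $e$, such that the load equations have a continuous solution on $0<u\le u_0$ with the following properties.*

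1. *Register $k\bmod2$ holds $Z_k$ for $k_0+k\le\vartheta(u)\le k_0+k+1$.*
2. *The brake vanishes for $u\ge u_1$. If $u_1>0$, it equals 1 at $u_2$.*
3. *The Jacobian of the load equations with respect to the load variables has determinant of modulus at least $f(u)^K$.*

**PROOF.** On the phase interval in part 1, let register $k\bmod2$ hold $Z_k$. Its equations are satisfied because its signal $\chi$ vanishes. Let $j$ index the other register, and consider one of its coordinates $X$, with target $T$.

On the first third of the interval, $\kappa_j=0$. By (5) and (8), $T$ is a fixed point of the interval $I_n$, where $n$ is the corresponding entry of $Z_{k-1}$. On $I_n$, the left side of (9) has derivative at least 1 in $X$. It has a unique root there, which lies between $x_n$ and $T$ and depends continuously on $\chi_j$. This root equals $x_n$ at the beginning of the first third and $T$ at its end.

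On the middle third, $\chi_j=1$ and we take $X=T$. On the last third, $\kappa_j=1$, and the same argument as before brings $X$ to the root encoding the entry of $Z_{k+1}$. The pieces for consecutive $k$ therefore fit together. The gate variables are determined by $u$ and the registers. This proves part 1. Part 2 follows from the specification of the signals $\beta_j$.

For part 3, first regard (9) as equations in the registers alone. The locked register's equations do not involve the moving register. Their joint Jacobian is therefore triangular, with diagonal entries at least 1.

The Jacobian of the gate equations in the gate variables is block triangular. Its determinant is a nonzero constant times the product of the denominators of the quotient gates. By the Schur complement formula, the full determinant is the product of these two determinants, up to a nonzero constant.

Apart from denominators bounded away from zero, only $f(au)^2$ and $f(X)^2$ occur, where $X$ is a register coordinate. The entries of $Z_{k-1},Z_k,Z_{k+1}$ are at most

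$$e+D+k+1\le\vartheta(u)+D+1=O(\ln(1/u)).$$

Since $\theta(s)\sim\log_2(1/s)$, every register coordinate satisfies $X\ge u^C$. By (13), each denominator is then at least a fixed power of $f(u)$. There is a fixed number of gates, so part 3 follows. □

Add the motor variables to this solution and replace each variable $s_i$ by $Y(s_i)$. This gives a continuous curve $\gamma(u)$ of network states, contained in a fixed compact subset of the open cube. Both $E_0$ and $\nabla E_0$ vanish on it. Define

$$w(y)=y-\gamma(u(y)),\qquad \Gamma=\{y:\ 0<u(y)\le u_0,\ |w(y)|\le\mu(u(y))^2\}.$$

A *slice* of $\Gamma$ is the part on which $u(y)$ has a given value. It is a ball in a hyperplane.

The derivatives of $E$ and $E_0$ up to order three are bounded on $\Gamma$. By (1) and (2), $\dot y_p$ equals $-\partial_pE$ times the mean slope of $\sigma$ between $\xi_p$ and $\sigma^{-1}(y_p)$. By compactness, this slope lies between two positive constants. Hence, on $\Gamma$,

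$$c|\nabla E|\le|\dot y|\le C|\nabla E|,\qquad \dot E\le-c\,|\nabla E|\,|\dot y|. \tag{19}$$

**Lemma 6.**

1. *On the slice at $u$, the Hessians of $E_0$ and $E$, restricted to the slice, are at least $\mu(u)$ times the identity. Moreover $E\ge\mu|w|^2/2$ and $E\ge c_0\zeta(u)^2$ there, for a constant $c_0>0$.*
2. *No slice with $u\ge u_1$ contains an equilibrium.*

**PROOF.** 1. For one ensemble, let $\Sigma$ be the diagonal matrix with entries $\sigma'(a_is+b_i)$. Then $Y'(s)=\Sigma a$, $\alpha=a^{\mathsf T}\Sigma a$, and

$$\nabla^2B(Y(s))=\Sigma^{-1}-aa^{\mathsf T}/\alpha.$$

This matrix annihilates $Y'(s)$. Any vector $q$ can be written as $q=\delta\,Y'(s)+q^\perp$ with $a\cdot q^\perp=0$. The Hessian form of $B$ at $q$ is then $(q^\perp)^{\mathsf T}\Sigma^{-1}q^\perp\ge|q^\perp|^2/2$.

Now let $q$ be a vector parallel to the slice, and decompose it in this way in every ensemble. Then $\delta_0=0$. Let $\mathcal H$ be the Hessian form of $E_0$ at $\gamma(u)$, evaluated at $q$. Let $J$ be the Jacobian of $R_1,\dots,R_d$ in $s_1,\dots,s_d$. From (10),

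$$\mathcal H\ge\tfrac12|q^\perp|^2+|J\delta+\hat R'q^\perp|^2,$$

where $\hat R'$ is the constant linear part of $(\hat R_1,\dots,\hat R_d)$. Thus $|q^\perp|+|J\delta|\le C\sqrt{\mathcal H}$. The entries of $J$ are bounded, so Cramer's rule gives

$$\mathcal H\ge c\,(\det J)^2|q|^2. \tag{20}$$

The matrix $J$ consists of a motor block, whose determinant is a nonzero constant, and a load block. By Lemma 5, $\mathcal H\ge cf(u)^{2K}|q|^2\ge2\mu|q|^2$. Across the slice, the Hessian changes by at most $C\mu^2\le\mu$. The two remaining terms of (10) are convex and nonnegative. This proves the Hessian bounds and $E\ge E_0\ge\mu|w|^2/2$.

Write $y=(y_M,y_L)$ for the motor and load coordinates, and split $w$ and $\gamma$ likewise. Because the load reads only $u(y)$ from the motor,

$$E=E_M(y_M)+\tfrac12\hat\zeta(y_M)^2+E_L(u(y),y_L),$$

where $E_M$ is the motor part of $E_0$. The bound on $E_0$ at $(\gamma_M(u),y_L)$ shows that $E_L\ge0$ on the slice. Applying (20) to the motor alone shows that the Hessian of $E_M$ in the motor directions of the slice is at least a positive constant. Hence $E\ge c|w_M|^2+\hat\zeta^2/2$. Since $\zeta(u)\le|\hat\zeta|+C|w_M|$, we get $E\ge c_0\zeta(u)^2$.

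2. Suppose that $y$ is an equilibrium in a slice with $u\ge u_1$. The brake vanishes at $\gamma_L(u)$, so every term of $E_L$ has zero gradient there. By strict convexity, $\gamma_L(u)$ is the only critical point of $E_L(u,\cdot)$ in the ball of radius $\mu^2$ about it. Thus $y_L=\gamma_L(u)$, and the load contributes nothing to $\nabla E(y)$. It follows that

$$\nabla E_M(y_M)=-\hat\zeta\,\nabla\hat\zeta. \tag{21}$$

Take the scalar product of (21) with $w_M$, noting that $\nabla\hat\zeta\cdot w_M=\hat\zeta-\zeta(u)$. This gives

$$c|w_M|^2\le-\hat\zeta\,(\hat\zeta-\zeta(u))\le C|\hat\zeta|\,|w_M|.$$

Hence $0\le\hat\zeta\le\zeta(u)$ and $|w_M|\le C\hat\zeta$. Also $\hat\zeta\ne0$, since otherwise $w_M=0$ and $\hat\zeta=\zeta(u)>0$.

The curve $\gamma_M$ is smooth with bounded derivative, as the motor has no quotients. Since $\nabla E_M$ vanishes along it, the Hessian of $E_M$ at $\gamma_M(u)$ annihilates $\gamma_M'(u)$. Taking the scalar product of (21) with $\gamma_M'(u)$ therefore gives

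$$\hat\zeta\,\zeta'(u)=-\gamma_M'(u)\cdot\nabla E_M(y_M)\le C|w_M|^2\le C\hat\zeta^2.$$

So $\zeta'(u)\le C\zeta(u)$. This contradicts (13), by which $\zeta'/\zeta\to\infty$. □

The initial states will be taken from

$$\Omega=\big\{y:\ k_0+\tfrac13<\vartheta(u(y))<k_0+\tfrac23,\quad |w(y)|<\mu(u(y))^2,\quad E(y)<\zeta(u(y))^2\big\}.$$

This set is open. It is nonempty because $E(\gamma(u))=\zeta(u)^2/2$ for $u\ge u_1$.

**Lemma 7.** *A trajectory starting in $\Omega$ reaches every slice with $u_1\le u\le u(y(0))$ and $u>0$, without leaving $\Gamma$ beforehand. If $u_1>0$, the trajectory converges.*

**PROOF.** On $\Omega$ we have $u\le(1-c)u_0$. Since $u\zeta'/\zeta\to\infty$, the initial energy is below $c_0\zeta(u_0)^2$. By Lemma 6, the trajectory never meets the slice at $u_0$. As long as $E\le\zeta^2=\mu^8$, it does not meet the side wall $|w|=\mu^2$ either, because $E\ge\mu^5/2$ there.

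We show that $E<\zeta(u)^2$ persists while $u\ge u_1$ and $u>0$. Suppose that equality occurs for the first time at a state $y$. Convexity on the slice gives

$$|\nabla E(y)|\,|w|\ge E(y)-E(\gamma(u))=\zeta^2/2.$$

Lemma 6 gives $|w|\le\zeta\sqrt{2/\mu}$, so $|\nabla E|\ge\zeta\sqrt{\mu/8}$. By (19), and since $\zeta'=O(\mu^3)$,

$$\frac d{dt}\big(E-\zeta(u)^2\big)\le\zeta\,\big(-c\sqrt\mu+C\mu^3\big)\,|\dot y|<0.$$

This is impossible at the first time of equality.

If the trajectory failed to reach some level $u'$ in the stated range, it would remain forever in the compact part $u'\le u\le u_0$ of $\Gamma$. That part contains no equilibrium, so $\dot E$ would stay below a negative constant. This contradicts the boundedness of $E$ and proves the first assertion.

Now let $u_1>0$. Once the trajectory has reached $u_1$, we have $E\le\mu(u_1)^8$. Consider the compact part $u_2\le u\le u_0$ of $\Gamma$. On its side wall, (13) gives

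$$E\ge\tfrac12\mu(u_1/2)^5>\mu(u_1)^8.$$

On the slice at $u_2$ we have $\hat h\ge1/2$, and hence $E\ge1/8$. The trajectory therefore stays in this part forever.

Its limit set is connected and, by (19) and LaSalle's principle, consists of equilibria of a common energy $E_*$. Each slice contains at most one equilibrium. If the limit set is not a single point, its values of $u$ thus fill a nondegenerate interval $I$. Every slice with $u\in I$ then has minimum energy $E_*$, and strong convexity gives

$$|\nabla E|^2\ge2\mu(u_2)\,(E-E_*)$$

on these slices. We finish with Łojasiewicz's length argument, as used in [9,10]. By (19), whenever $u(y(t))\in I$,

$$\frac d{dt}\sqrt{E-E_*}\le-c\sqrt{\mu(u_2)}\,|\dot y|.$$

The total distance travelled at such times is therefore finite. But $u(y(t))$ accumulates at both ends of $I$, so it crosses the middle third of $I$ infinitely often. This contradiction proves convergence. □

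We can now complete the proof of Theorem 1. Start $\mathcal C$ in $\Omega$, and for $k\ge1$ let $t_k$ be the first time at which $\vartheta=k_0+k$. By Lemma 7, these times exist up to the first configuration with state $q_f$, and for all $k$ if there is none.

At time $t_k$ the state is within $\mu^2$ of $\gamma$. By (13), this error is much smaller than the register values, which are at least $u^C$. The configuration $Z_k$ can therefore be read from register $k\bmod2$.

Put $\eta=Y_1(1)-Y_1(-1)-A>0$, and take $u_0$ so small that $\mu^2<\eta/4$. Between consecutive times $t_k$, the designated unit alternately rises and falls by more than $A+\eta/2$.

It remains to start from the zero state. On the phase range defining $\Omega$, the curve $\gamma$ is computable from $e$. Thus $\Omega$ is given by strict inequalities between computable functions, and a rational point $y^0\in\Omega$ can be found by search. The finitely many rational constants chosen in the construction are built into the algorithm.

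Let $W$ be the weight matrix of $\mathcal C$. Add one unit, number $m=16(d+1)+1$, with no feedback and with

$$v(m,p)=v(p,m)=-(Wy^0)_p,\qquad v(0,m)=1+\sum_p|(Wy^0)_p|.$$

Increase the bias of each old unit $p$ by $(Wy^0)_p$. The new unit always has excitation at least 1, so from the zero state it follows $y_m=1-e^{-t}$. If $\tilde y(t)$ denotes the states of the old units, substitution in (1) shows that $\tilde y(t)+e^{-t}y^0$ is exactly the trajectory of $\mathcal C$ from $y^0$. One trajectory thus converges if and only if the other does.

Since $t_{k+1}-t_k\ge1/4$, there is an integer $n_1\ge1$, depending only on $\varepsilon$, such that $e^{-t_k}<\eta/2$ for $k>n_1$. All later rises and falls of the designated unit exceed $A$ in the enlarged system too.

Given $\mathcal M$, let $e$ be the number of a Turing machine that idles for $n_1$ steps and then runs $\mathcal M$. If $\mathcal M$ halts after $N$ steps, then $t_k$ exists for all $k\le3(N+n_1)$. This yields $N$ oscillations, and the trajectory converges by Lemma 7. If $\mathcal M$ does not halt, there are infinitely many oscillations. Properties 1 and 2 thus hold both for the enlarged system and for $\mathcal C$ started in $\Omega$.

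Undecidability of convergence follows at once. In the halting case, the convergence time is at least $N/4$. A computable bound on it in terms of the description length would give a computable bound on $N$, and would therefore decide the halting problem. □

## 5 An Example and the Speed of the Simulation

The cancellation behind (6) is already visible with two units. Take $\sigma=F$, let all four weights be $1/2$, and use the biases $-1/4$ and $1/4$:

$$\dot y_1=-y_1+F\Big(\frac{y_1+y_2}2-\frac14\Big),\qquad \dot y_2=-y_2+F\Big(\frac{y_1+y_2}2+\frac14\Big).$$

For $0\le x\le\frac12$ we have $F(x)+F(x+\frac12)=2x+\frac12$. Hence every point $(F(x),F(x+\frac12))$ is an equilibrium. The sum of the two states stores $x$, the first state alone gives a nonlinear function of $x$, and the energy is independent of $x$. Because the stored value costs no energy, an arbitrarily weak motor can drive the entire load.

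Any perpetual oscillation in these systems must slow down. Since $\sigma'\le2$, equations (1) and (2) give $-\dot E\ge|\dot y|^2/2$ in the open cube, so $\int_0^\infty|\dot y|^2\,dt$ is finite. By the Cauchy–Schwarz inequality, a fixed system makes only $O(\sqrt t)$ oscillations of a given amplitude by time $t$.

Our construction also works at very small energies. Along a fixed nonhalting run, the bounds $c_0\zeta^2\le E<\zeta^2$ and (13) show that the energy (10) at step $k$ is $2^{-\Theta(k^2)}$. We have not integrated the full system numerically.

## 6 Conclusions and Open Problems

For the activations $\sigma_\varepsilon$ with rational $0<\varepsilon\le1/2$, the exponential transients of [17] can be lengthened beyond every computable bound while the dimension stays fixed. Any upper bound for saturated-linear systems must therefore use more than symmetry, the Liapunov function, and the approximate shape of the activation.

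The construction tolerates small changes of the initial state, by an amount that depends on the input, but it relies on exact weights. We do not know whether uncomputable transients can persist on an open set of weights. We have made no attempt to minimize $m$, and the least dimension in which convergence is undecidable remains open. It would also be interesting to know how closely a system with a smooth activation can approach the rate of $\sqrt t$ oscillations in time $t$.
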